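# THE WORST-CASE SPEED-UP OF THE BOOSTED PROXIMAL DIFFERENCE-OF-CONVEX ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boosted proximal difference-of-convex algorithm follows each proximal step with a backtracking search that starts from a fixed trial step. We ask how large a speed-up this search can guarantee. We study local rates at nondegenerate minimizers of problems that are $C^2$ apart from a convex polyhedral term, such as the $\ell_1$ norm; the unboosted step is taken when the search fails. Let $1-m$ be the worst-case rate without boosting. We prove that, as $m\to0$, the best worst-case rate over all choices of the three search parameters is $1-\Sigma m+O(m^{3/2}\log(1/m))$. Here $\Sigma=2+2\zeta=9.1822\ldots$ and $\zeta\log\zeta=\zeta+1$. Constant boosts and exact line search cannot exceed the factor $2$, whereas $\Sigma$ is approached by very coarse backtracking. When the first trial step is at least $1$ and the decrease parameter is small enough, we give an explicit guaranteed speed-up, which is exact on stated ranges of the parameters.

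**Keywords.** Backtracking; Boosted proximal difference-of-convex algorithm; Polyhedral regularizer; Worst-case convergence rate.

**2020 Mathematics Subject Classification.** 90C26, 65K05, 49J52.

## 1. Introduction

Consider the difference-of-convex (DC) program
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)-h(x),\tag{1.1}$$
where $f,g,h$ are convex and $\nabla f$ is $L$-Lipschitz. The proximal DC algorithm (pDCA) of Gotoh et al. [1] moves from $x^k$ to
$$y^k=\arg\min_x\Big\{g(x)+\langle\nabla f(x^k)-\xi^k,x\rangle+\frac L2\|x-x^k\|^2\Big\},\qquad \xi^k\in\partial h(x^k).\tag{1.2}$$
Following the boosted DC algorithm (BDCA) of Aragón Artacho et al. [2, 3], Hu, Dong and Qin [4] continued along $d_k=y^k-x^k$. Their algorithm (BpDCA) sets $x^{k+1}=y^k+\lambda_kd_k$, where $\lambda_k$ is the first of the trial steps $\bar\lambda,\beta\bar\lambda,\beta^2\bar\lambda,\dots$ such that
$$F(y^k+\lambda d_k)\le F(y^k)-\alpha\lambda^2\|d_k\|^2.\tag{1.3}$$
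With hand-tuned parameters, BpDCA needed five to six times fewer iterations than pDCA at every problem size in [4]. The rates proved there do not distinguish the two methods. They also require a differentiable $g$, while the experiments use the $\ell_1$ norm. This leads to the following question.

*By what factor can the search (1.3) be guaranteed to accelerate pDCA, and which $\alpha,\beta,\bar\lambda$ give the largest factor?*

The closest result is due to Abbaszadehpeivasti, de Klerk and Taylor [5]. For smooth, strongly convex components and boosts $\lambda\le1$, they proved global bounds that improve on those of the DC algorithm by a factor of at most $2$. An [6] showed on one-dimensional problems that a fixed $\alpha$ limits the gain; that limit disappears as $\alpha\to0$. For nonsmooth $g$ the search may fail, and convergent remedies are given in [7, 8]. We know of no guarantee beyond the factor $2$ for the search (1.3), and of no upper limit that is uniform in its parameters.

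We answer the question for local rates at nondegenerate minimizers, allowing a polyhedral term in $g$. Let $R(m)$ be the worst-case rate of BpDCA on the class where that of pDCA is $1-m$ (Definition 3.1). The *speed-up* is the ratio $(1-R(m))/m$ for small $m$. Let $\zeta=3.5911\ldots$ solve $\zeta\log\zeta=\zeta+1$, and put
$$C=1+\zeta,\qquad \Sigma=2C=9.1822\ldots$$
Our results are as follows.

- If $\bar\lambda\ge1$ and $\alpha$ is below an explicit bound, the speed-up is asymptotically at least a number $S$ determined by the two trial steps on either side of $1$. One has $S>2$ unless $1$ is a trial step (Theorem 3.1).
- For all parameters, even ones depending on $m$, one has $R(m)\ge1-\Sigma m$ for $m\le1/50$ (Theorem 3.2). The constant $\Sigma$ is sharp (Theorem 3.3).
- On explicit ranges of the parameters, the speed-up tends to exactly $S$ (Theorem 3.4).

For comparison, the best constant boost and exact line search both have worst-case rate at least $(1-m)/(1+m)$, already on quadratics (for the latter, see [9]). Their speed-up is thus at most $2$. Unlike the bounds in [5], ours are local and asymptotic. They do not cover the self-adaptive trial steps of [3].

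The use of short steps to stabilize a long one is classical for stiff differential equations [10]. The scalar trade-off that produces $\zeta$ is the one behind the stability of projective Euler schemes [11]. Prescribed long-step schedules can even improve the order of complexity of the proximal gradient method [12]. In BpDCA, however, the steps are selected by the iterates, and our main task is to control their average along every run.

Section 2 contains definitions and scalar inequalities. Section 3 proves the four theorems, and Section 4 evaluates them for the parameters of [4] and for better ones.

## 2. Preliminaries

We write $g=g_0+P$, where $g_0$ is finite and convex and $P$ is a maximum of finitely many affine functions. Put $\phi=f+g_0-h$. Given $x^*$, let $N$ be the subspace parallel to the affine hull of $\partial P(x^*)$, and let $T=N^\perp$.

**Definition 2.1.** The point $x^*$ is a *regular minimizer* if

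(i) $f,g_0,h$ are $C^2$ near $x^*$;

(ii) $-\nabla\phi(x^*)\in\operatorname{ri}\partial P(x^*)$;

(iii) $T\ne\{0\}$, and the restriction $H$ of the quadratic form $\nabla^2\phi(x^*)$ to $T$ is positive definite.

Let $G$ be the restriction of $LI+\nabla^2g_0(x^*)$ to $T$. Since $LI-\nabla^2f+\nabla^2h\succeq0$, we have $H\preceq G$. The eigenvalues $s_1,\dots,s_r$ of $G^{-1}H$ therefore lie in $(0,1]$ (compare [13]). We call the smallest one the *modulus* of $x^*$. For $P=\mu\|\cdot\|_1$, the space $T$ consists of the vectors supported on $\operatorname{supp}x^*$, and (ii) is stationarity with strict complementarity.

Put $a=\alpha/L$ and
$$q(\lambda)=\frac{2(1-a\lambda)}{2+\lambda}.$$
This function is strictly decreasing, and $q(\lambda)<2/(2+\lambda)$ for $\lambda>0$.

When $\bar\lambda\ge1$, let $c$ be the smallest trial step that is at least $1$, and set
$$b=\beta c<1,\qquad t_-=1+b,\qquad t_+=1+c,\qquad \gamma_0=\frac{c-b}{\log(c/b)}.$$
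With $0\log0=0$, define
$$\Psi(p)=(p-t_-)\log\frac{p-t_-}{t_-}+(t_+-p)\log\frac{t_+-p}{t_+},\qquad p\in[t_-,t_+],$$
and
$$S_1=\max\{p:\Psi(p)\le0\},\qquad S_2=t_--\gamma_0\log b=t_+-\gamma_0\log c,\qquad S=\min\{S_1,S_2\}.\tag{2.1}$$

**Lemma 2.1.** *The following statements hold.*

(i) *$\Psi\le0$ on $[t_-,S_1]$, and $\min\{t_+,2t_-\}\le S_1\le Ct_-$.*

(ii) *If $t_+\ge200$, then $S_1\ge Ct_--100/t_+$.*

(iii) *$\gamma_0\log\lambda\le1+\lambda-S_2$ for $\lambda\in(0,b]\cup[c,\infty)$, with equality at $b$ and $c$.*

(iv) *$2\le S\le t_+$ and $S<\Sigma$. If $c>1$, then $S>2$.*

*Proof.* The function $\Psi$ is convex, and both of its terms are nonpositive for $p\le\min\{t_+,2t_-\}$. Let $\chi(x)=x\log x-x-1$. From $-p\le(t_+-p)\log(1-p/t_+)\le-p+p^2/t_+$ we get
$$t_-\chi(p/t_--1)\le\Psi(p)\le t_-\chi(p/t_--1)+p^2/t_+.$$
As $\chi>0$ on $(\zeta,\infty)$, (i) follows. For (ii), take $p=Ct_--100/t_+<10$. Since $\chi(\zeta)=0$ and $\chi'\ge1$ on $[e,\zeta]$, the right side is at most $(p^2-100)/t_+<0$.

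The function $\gamma_0\log\lambda-1-\lambda+S_2$ is strictly concave and vanishes at $b$ and $c$. This gives (iii). Its value at $\lambda=1$ shows that $S_2\ge2$, strictly if $c>1$. Together with (i), this gives (iv). □

A step of total length $t=1+\lambda$ will multiply a mode with eigenvalue $s$ by $1-ts$. The next lemma bounds this factor in terms of $t-S$.

**Lemma 2.2.** *Let $a\le1/2$ and $ac<1$. For each $s\in[q(c),1]$ there is $\gamma\in(0,10/q(c)]$ such that*
$$|1-ts|^{\gamma}\le e^{t-S}\tag{2.2}$$
*for $t=t_-$ and for all $t\ge t_+$. If $s\ge q(b)$, then $\gamma$ can be chosen so that (2.2) also holds for $1\le t\le t_-$.*

*Proof.* If $t\ge t_+$ and $ts\le1$, then (2.2) holds for every $\gamma>0$.

*Step 1: $ts>1$ and $t\notin(t_-,t_+)$.* Put $\lambda=t-1$. Since $ts-1\le\lambda$, Lemma 2.1(iii) gives (2.2) with $\gamma=\gamma_0$.

If $c\le\zeta$, then $\gamma=\gamma_0/s$ works too. Indeed, for $\lambda\le\zeta$ we have $\lambda\log\lambda\le1+\lambda$, so
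$$ts-1=\lambda-(1-s)(1+\lambda)\le\lambda\big(1-(1-s)\log\lambda\big)\le\lambda^s,$$
and Lemma 2.1(iii) applies again. For $\lambda\ge\zeta$, use the tangent bound $\log x\le(1+x)/\zeta$ and Lemma 2.1(iii) at $\zeta$:
$$\frac{\gamma_0}s\log(ts-1)\le\frac{\gamma_0t}\zeta=\frac tC\,\gamma_0\log\zeta\le\frac tC(C-S)\le t-S.$$

*Step 2: $s\ge q(b)$.* Take $\gamma=\gamma_0/s$ if $c\le\zeta$, and $\gamma=\gamma_0$ otherwise. Only the case $t\le t_-$, $ts\le1$ remains, and by monotonicity it suffices to check $t=1$.

Let $\omega(x)=x^{x/(1-x)}$. On $(0,1)$, $\omega$ decreases and $x\omega(x)=x^{1/(1-x)}$ increases. Since $e^{1-S_2}=(b\,\omega(\beta))^{\gamma_0}$, it suffices to show that $(1-s)^{\gamma/\gamma_0}\le b\,\omega(\beta)$. We know that
$$1-s\le1-q(b)=\frac{b(1+2a)}{2+b}.$$
If $c\le\zeta$, we use $a\le1/2$ to get $1-s\le b$. As $b\ge\beta$,
$$(1-s)^{1/s}\le b\,\omega(b)\le b\,\omega(\beta).$$
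If $c>\zeta$, then $1+2a<1.6$ and $b>3.5\beta$. The logarithmic mean exceeds the geometric mean, so $-\log\omega(\beta)\le\sqrt\beta$. Hence
$$\frac{1+2a}{\omega(\beta)}\le1.6\,(1+\sqrt\beta+\beta)\le2+3.5\beta\le2+b,$$
which gives $1-s\le b\,\omega(\beta)$.

*Step 3: $s<q(b)$.* If $t_-s\ge1$, take $\gamma=\gamma_0$ and use Step 1. Otherwise take $\gamma=-(S-t_-)/\log(1-t_-s)$, so that (2.2) is an equality at $t_-$. For $t\ge t_+$ with $ts>1$, we need
$$(S-t_-)\log(ts-1)+(t-S)\log(1-t_-s)\le0.$$
By continuity we may assume $t>S$. The left side is concave in $s\in(1/t,1/t_-)$ and is maximal at $s=S/(tt_-)$. Its maximum is
$$(S-t_-)\log\frac{S-t_-}{t_-}+(t-S)\log\frac{t-S}{t}.$$
This expression decreases in $t$, so it is at most $\Psi(S)\le0$.

Finally, $\gamma_0\le c<2/q(c)$, and the other two choices of $\gamma$ are at most $\zeta/s$ and $S/s$. Thus $\gamma\le10/q(c)$. □

## 3. Speed-up of the Boosted Proximal Difference-of-Convex Algorithm

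### 3.1. Algorithm.

We fix $L>0$ and make the following assumption.

**Assumption 1.** The functions $f,g_0,h:\mathbb R^n\to\mathbb R$ are convex, $\nabla f$ is $L$-Lipschitz, and $P$ is finite, convex and polyhedral.

**Algorithm 1 (BpDCA).** Choose $\alpha,\bar\lambda>0$, $\beta\in(0,1)$ and $x^0$. For $k=0,1,\dots$:

1. Compute $y^k$ from (1.2) and put $d_k=y^k-x^k$.
2. Let $\lambda_k$ be the first trial step $\bar\lambda\beta^j$, $j\ge0$, that passes the test (1.3). If there is none, put $\lambda_k=0$.
3. Put $x^{k+1}=y^k+\lambda_kd_k$ and $t_k=1+\lambda_k$.

**Definition 3.1.** $R(m)=R(m;\alpha,\beta,\bar\lambda)$ is the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$. It is taken over all dimensions, all problems satisfying Assumption 1, all regular minimizers $x^*$ of modulus at least $m$, and all runs converging to $x^*$.

**Remark 3.1.** (i) Under the hypotheses of [4], the search always succeeds, so Algorithm 1 is their method. The fallback $\lambda_k=0$ is as in [8]. When $\bar\lambda\ge1$, all our proofs remain valid if the fallback is used as soon as the trial $b$ fails.

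(ii) Taking $f=\frac L2\|\cdot\|^2$ gives BDCA with a constant first trial step.

Let $x^*$ be a regular minimizer. Choose a basis $e_1,\dots,e_r$ of $T$ with $G^{-1}He_i=s_ie_i$ and $\langle e_i,He_j\rangle=2\delta_{ij}$. Write
$$x-x^*=u+v,\qquad u=\sum_iz_ie_i,\qquad v\in N,\qquad \Delta=F(x)-F(x^*).$$
Let $\sigma$ be the support function of $\nabla\phi(x^*)+\partial P(x^*)$. This set is a compact neighborhood of $0$ in $N$, so $\sigma(u+v)=\sigma(v)\asymp\|v\|$. Let $y$ be the point (1.2) computed from $x$, and let $d=y-x$.

**Proposition 3.1.** *As $x\to x^*$, the following hold uniformly in $\lambda\in[0,\bar\lambda]$.*

(i) *$\Delta=\sum_iz_i^2+\sigma(v)+o(\|u\|^2+\|v\|)$. In particular, $\Delta\asymp\|u\|^2+\|v\|$.*

(ii) *The point $y+\lambda d$ has $N$-component $-\lambda v$ and coordinates $(1-(1+\lambda)s_i)z_i+o(\sqrt\Delta)$.*

(iii) *One has*
$$F(y+\lambda d)-F(y)+\alpha\lambda^2\|d\|^2\le\lambda(2+\lambda)\sum_is_i(s_i-q(\lambda))z_i^2+\lambda\sigma(-v)+o(\Delta).$$

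*Proof.* (i) Near $x^*$, polyhedrality gives
$$P(x)=P(x^*)+\sigma(x-x^*)-\langle\nabla\phi(x^*),x-x^*\rangle.$$
Add the second-order Taylor expansion of $\phi$.

(ii) The map $x\mapsto y$ is Lipschitz near $x^*$ and fixes $x^*$. Optimality in (1.2) gives
$$p:=\nabla\phi(x^*)-\nabla g_0(y)-\nabla f(x)+\nabla h(x)-L(y-x)\in\partial\sigma(y-x^*)\subset N,$$
and $p\to0$. The $N$-component $v'$ of $y-x^*$ satisfies $\sigma(v')=\langle p,v'\rangle=o(\|v'\|)$. Hence $v'=0$ for $x$ near $x^*$; this is the usual identification argument [14]. Projecting $p$ onto $T$ gives
$$G(y-x^*)=(G-H)u+O(\|v\|)+o(\|x-x^*\|),$$
and the error is $o(\sqrt\Delta)$. The claim follows from $y+\lambda d=(1+\lambda)y-\lambda x$.

(iii) Since $G\succeq LI$ and $\langle e_i,Ge_j\rangle=2\delta_{ij}/s_i$, we have $L\|d\|^2\le2\sum_is_iz_i^2+o(\Delta)$. Now apply (i) at $y$ and at $y+\lambda d$, and use
$$(1-s-\lambda s)^2-(1-s)^2+2a\lambda^2s=\lambda(2+\lambda)s(s-q(\lambda)).\qquad\square$$

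For a minimizer of modulus at least $m$, it follows that
$$F(y)-F(x^*)=\sum_i(1-s_i)^2z_i^2+o(\Delta)\le\big((1-m)^2+o(1)\big)\Delta.\tag{3.1}$$
Thus every run starting near $x^*$ converges to $x^*$, and pDCA has rate at most $1-m$. The quadratics of Subsection 3.3 attain this rate.

Part (ii) also shows that a positive boost keeps a nonzero $N$-component nonzero. We therefore cannot reduce to a smooth problem on $T$. Instead we treat $v$ as one more mode, with eigenvalue $1$ and a different normalization:
$$s_0=1,\qquad w_0=\frac{\|v\|}\Delta,\qquad w_i=\frac{|z_i|}{\sqrt\Delta}\quad(1\le i\le r).$$
These weights are bounded for $x\ne x^*$ near $x^*$.

**Proposition 3.2.** *Fix $\lambda\in(0,\bar\lambda]$. There is $\eta>0$ such that, whenever $\lambda$ fails the test at a point $x\ne x^*$ close enough to $x^*$, some $i\in\{0,\dots,r\}$ satisfies $s_i\ge q(\lambda)$ and $w_i\ge\eta$.*

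*Proof.* Otherwise $\lambda$ fails along a sequence $x\to x^*$ on which $w_i\to0$ whenever $s_i\ge q(\lambda)$. This includes $i=0$. Proposition 3.1(i) then gives $\sum_{s_i<q(\lambda)}w_i^2\to1$. The right side of Proposition 3.1(iii) is eventually negative, a contradiction. □

### 3.2. Guaranteed speed-up.

**Theorem 3.1.** *Let $\bar\lambda\ge1$, $\alpha\le L/2$ and $\alpha c<L$. For $0<m\le(1+\bar\lambda)^{-2}$,*
$$R(m)\le\exp\Big(-\frac{Sm}{1+20m/q(c)}\Big).$$

*Proof.* Consider a run converging to a regular minimizer $x^*$ of modulus at least $m$. We may assume that it never reaches $x^*$. After discarding finitely many iterates, $\Delta_k$ is positive and decreasing by (3.1). Put
$$D_k=\log(\Delta_0/\Delta_k),\qquad \tau_k=\sum_{j<k}t_j.$$

*Step 1: the total step length controls the decrease.* Let $\delta=1/(1+\bar\lambda)$ and $Z_k=\sum_{i\ge1,\ s_i\le\delta}z_{i,k}^2$. If $s_i\le\delta$, then $0\le1-t_ks_i\le e^{-mt_k}$. Also $mt_k\le\delta\le1/2$. By Proposition 3.1(ii) and (3.1),
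$$Z_{k+1}\le e^{-2mt_k}Z_k+o(\Delta_k),\qquad \Delta_{k+1}\le Z_k+e^{-2mt_k}\Delta_k+o(\Delta_k).$$
For fixed $\theta>0$, the quantity $E_k=Z_k+\theta\Delta_k$ therefore satisfies
$$E_{k+1}\le\big(e^{-2mt_k}+\theta+o(1)\big)E_k.$$
Hence $\log(\theta\Delta_k)\le-2m\tau_k+e\theta k+o(k)$. Since $\theta$ is arbitrary,
$$D_k\ge2m\tau_k-o(k).\tag{3.2}$$

*Step 2: a potential for the average step.* By Proposition 3.1(ii), for $0\le i\le r$,
$$w_{i,k+1}\le\big(|1-t_ks_i|\,w_{i,k}+o(1)\big)e^{D_{k+1}-D_k}.\tag{3.3}$$
Let $\mathcal I=\{i\ge0:s_i\ge q(c)\}$. For $i\in\mathcal I$, let $\gamma_i$ be given by Lemma 2.2 with $s=s_i$. Choose $\eta$ so that Proposition 3.2 holds for both $b$ and $c$. Choose $M>0$ such that
$$\gamma_i\log w_{i,k}\le M\quad\text{and}\quad\gamma_i\log\eta\ge-M$$
for all $i\in\mathcal I$ and all $k$. Define
$$K_i=\begin{cases}M+S,&s_i<q(b),\\3M+2S,&s_i\ge q(b),\end{cases}\qquad V_k=\max\Big\{0,\ \max_{i\in\mathcal I}\big(K_i+\gamma_i\log w_{i,k}\big)\Big\}.$$
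If $t_k<t_+$, then $c$ has failed, and if $t_k<t_-$, then $b$ has failed. So, for large $k$, Proposition 3.2 gives
$$t_k<t_+\ \Rightarrow\ V_k\ge S,\qquad\qquad t_k<t_-\ \Rightarrow\ V_k\ge2M+2S.\tag{3.4}$$
We claim that
$$V_{k+1}\le V_k+t_k-S+\frac{10}{q(c)}(D_{k+1}-D_k)+o(1).\tag{3.5}$$
We check each entry of the maximum defining $V_{k+1}$.

- The entry $0$ is at most $V_k+t_k-S$, by (3.4) and $S\le t_+$.
- If $s_i<q(b)$ and $t_k<t_-$, the $i$th entry is at most $2M+S\le V_k-S$, by (3.4).
- In all other cases, (2.2) applies to $s_i$ and $t_k$, because no trial step lies in $(b,c)$. Thus
$$|1-t_ks_i|\,w_{i,k}\le\exp\big((V_k-K_i+t_k-S)/\gamma_i\big).$$
The right side is bounded away from zero, so the additive error in (3.3) becomes a factor $1+o(1)$. Taking logarithms and using $\gamma_i\le10/q(c)$ gives the required bound.

This proves (3.5). Summing it and using $V_k\ge0$, we obtain
$$\tau_k\ge Sk-\frac{10}{q(c)}D_k-o(k).$$
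Together with (3.2), this gives $(1+20m/q(c))D_k\ge2Smk-o(k)$. Finally, $\|x^k-x^*\|=O(e^{-D_k/2})$ by Proposition 3.1(i). □

### 3.3. Upper limit and optimal parameters.

For $0<s_1\le s_2\le1$, let $Q(s_1,s_2)$ be the problem in $\mathbb R^2$ with
$$f(x)=\frac L2\|x\|^2,\qquad g=0,\qquad h(x)=\frac L2\sum_{i=1}^2(1-s_i)x_i^2.$$
The origin is a regular minimizer of modulus $s_1$, and every run converges to it. If $s_2<1$, the problem satisfies all the assumptions of [4]. We have $x_i^{k+1}=(1-t_ks_i)x_i^k$. The identity in the proof of Proposition 3.1(iii) shows that $\lambda>0$ passes the test exactly when
$$\varrho(x)\le q(\lambda),\qquad\text{where}\quad\varrho(x)=\frac{s_1+s_2\pi}{1+\pi},\quad\pi=\Big(\frac{s_2x_2}{s_1x_1}\Big)^2.\tag{3.6}$$
We always start off the coordinate axes. Since $\|x\|\ge|x_1|^{1-\theta}|x_2|^\theta$ for $\theta\in[0,1]$, a run has rate at least $e^{-\nu}$ if
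$$(1-\theta)\log|1-t_ks_1|+\theta\log|1-t_ks_2|\ge-\nu\quad\text{for all }k.\tag{3.7}$$

**Theorem 3.2.** *For all $\alpha,\bar\lambda>0$, $\beta\in(0,1)$ and $0<m\le1/50$,*
$$R(m)\ge1-\Sigma m.$$
*The bound is witnessed by a problem $Q(s_1,s_2)$ with $m\le s_1\le s_2<1$.*

*Proof.* *Case 1: $\bar\lambda<1$ or $q(c)<Cm$.* On $Q(Cm,Cm)$, (3.6) gives $t_k<2$ for all $k$. The rate is at least $1-2Cm$.

*Case 2: $q(c)\ge Cm$ and $t_+\le\Sigma$.* Put $s=2/t_+-m$. Since $t_+(t_++1)<100$,
$$m<q(c)<\frac2{t_++1}<s<1.$$
On $Q(m,s)$, start at a point with $\varrho=q(c)$. The search selects $c$. As $1-t_+s=-(1-t_+m)$, the step preserves $\varrho$. Hence $c$ is selected forever, and the rate is $1-t_+m\ge1-\Sigma m$.

*Case 3: $q(c)\ge Cm$ and $t_+>\Sigma$.* Here $t_+m<2/C$. Write $\tilde t=t/(1-tm)$ and put
$$\ell=\tilde t_+,\qquad\Sigma'=\frac\Sigma{1-2m},\qquad\epsilon=\frac{\Sigma'}\ell\in(0,1),\qquad s=m+\frac C{\ell+\Sigma'}.$$
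Note that $m\ell<2/(C-2)<1$. On $Q(m,s)$, a step of length $t\le t_+$ multiplies $\pi$ by $\kappa(t)^2$, where
$$\kappa(t)=\frac{|1-ts|}{1-tm}=|1-\tilde t(s-m)|.$$
For $t\le2$ we have $\tilde t\le\Sigma'/C$, so $\tilde t(s-m)\le\epsilon/(1+\epsilon)$. Also $\ell(s-m)=C/(1+\epsilon)>2$. It follows that $1/t_+<s<1/2$ and
$$\kappa(t)\ge\frac1{1+\epsilon}\quad(1\le t\le2),\qquad\kappa(t_+)=\frac{\zeta-\epsilon}{1+\epsilon}>1.\tag{3.8}$$

We first exclude steps above $c$. As $c>8$ and $c/\beta>c^2$,
$$q(c/\beta)\le\frac{2+c}{2+c^2}\,q(c)\le\frac{q(c)}4.$$
Since $s>1/t_+>q(c)/4$, we can start with $\varrho>q(c)/4$. While this inequality holds, no trial above $c$ passes. The step $c$ increases $\varrho$. A shorter step occurs only if $\varrho>q(c)$, and by (3.8) it divides $\pi$, hence also $\varrho$, by at most $4$. The inequality therefore persists, and $t_k\in[1,2]\cup\{t_+\}$ for all $k$.

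Put $\gamma=\zeta\ell/C$. We claim that
$$\gamma\log\kappa(t)\ge\tilde t-\Sigma'\qquad\text{for }t\in[1,2]\cup\{t_+\}.\tag{3.9}$$
For $t\le2$, the left side is at least $-\gamma\epsilon=\Sigma'/C-\Sigma'\ge\tilde t-\Sigma'$. For $t=t_+$, the claim reads
$$\zeta\log\frac{\zeta-\epsilon}{1+\epsilon}\ge C(1-\epsilon).$$
This is an equality at $\epsilon=0$. On $[0,1]$, the derivative of the left side is $-\zeta C/((\zeta-\epsilon)(1+\epsilon))\ge-C$. This proves (3.9).

Take $\theta=m\gamma<1$. By (3.9), the left side of (3.7) is
$$\log(1-t_km)+\theta\log\kappa(t_k)\ge-m\tilde t_k+m(\tilde t_k-\Sigma')=-m\Sigma'.$$
Finally, $-\log(1-\Sigma m)\ge\Sigma m/(1-\Sigma m/2)\ge m\Sigma'$. □

**Theorem 3.3.** *As $m\to0$,*
$$1-\Sigma m\le\inf_{\alpha,\beta,\bar\lambda}R(m;\alpha,\beta,\bar\lambda)\le1-\Sigma m+O\big(m^{3/2}\log(1/m)\big).$$
*The upper bound holds for*
$$\alpha=\frac L{2\bar\lambda},\qquad\beta=\bar\lambda^{-1-20/\bar\lambda}\tag{3.10}$$
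*with $\bar\lambda=m^{-1/2}-1$. Moreover, $S\to\Sigma$ along the family (3.10) as $\bar\lambda\to\infty$, so parameters independent of $m$ come arbitrarily close to the speed-up $\Sigma$.*

*Proof.* The lower bound is Theorem 3.2. Under (3.10) with $\bar\lambda\ge200$, we have $c=\bar\lambda$, $b=c^{-20/c}$ and $q(c)=1/(2+c)$. Thus
$$S_2\ge1+c\,\frac{\log(1/b)}{\log(c/b)}=1+\frac{20c}{c+20}>\Sigma.$$
Since $1-b\le20(\log c)/c$, Lemma 2.1 gives $S=S_1=\Sigma-O((\log c)/c)$. For $c=m^{-1/2}-1$, we also have $m/q(c)=O(\sqrt m)$. Apply Theorem 3.1. □

By Remark 3.1(i), this choice needs only two trials per iteration: one very long step, and one just below $1$.

### 3.4. Exact speed-up for fixed parameters.

Put $W(\lambda)=1/\lambda-a$.

**Theorem 3.4.** *Fix parameters with $\bar\lambda\ge1$, $\alpha\le L/2$ and $\alpha c<L$. As $m\to0$,*
$$1-t_+m\le R(m)\le1-Sm+O(m^2).$$
*Moreover, $R(m)=1-Sm+O(m^2)$ in each of the following cases.*

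(a) *$S_1\le S_2$, and either $c=\bar\lambda$ or $W(c/\beta)\le0$.*

(b) *$S_2\le S_1$, $c^2W(c)<W(b)$, and either $c=\bar\lambda$ or $W(c/\beta)<b^2W(c)$.*

*If $c\ge2$, one of these cases holds for all $\alpha<L/c$ close enough to $L/c$.*

*Proof.* The upper bound is Theorem 3.1. For small $m$ we have $m<q(c)<2/t_+-m$, so the example in Case 2 above gives the lower bound $1-t_+m$.

For the exact statement, it suffices to find $s\in(0,1]$ and $\gamma>0$, independent of $m$, and a run on $Q(m,s)$ such that $t_k\le t_+$ and
$$\gamma\log|1-t_ks|\ge t_k-S\quad\text{for all }k.\tag{3.11}$$
Indeed, (3.7) then holds with $\theta=m\gamma$ and $\nu=Sm+O(m^2)$.

(a) If $S_1=t_+$, there is nothing more to prove. Otherwise $\Psi(S_1)=0$. Take
$$s=\frac{S_1}{t_-t_+},\qquad\gamma=-\frac{S_1-t_-}{\log(1-t_-s)}.$$
Then $\gamma\log|1-ts|=t-S_1$ at $t=t_\pm$, and the inequality $\ge$ holds on $[1,t_-]$ by monotonicity. No trial above $c$ can pass, so every run satisfies (3.11).

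(b) Take $s=1$ and $\gamma=\gamma_0$. By (3.6), $\lambda$ passes exactly when $\pi\le W_m(\lambda)$, where
$$W_m(\lambda)=\frac{q(\lambda)-m}{1-q(\lambda)}\longrightarrow\frac{2W(\lambda)}{1+2a}\qquad(m\to0).$$
For small $m$, the steps $b$ and $c$ multiply $\pi$ by $\kappa_-^2<1$ and $\kappa_+^2>1$, where $\kappa_-=b/(1-t_-m)$ and $\kappa_+=c/(1-t_+m)$. Consider the interval
$$J=\big(\kappa_-^2W_m(c),\ \kappa_+^2W_m(c)\big].$$
For small $m$ and $\pi\in J$, the hypotheses imply that $b$ passes and that no trial above $c$ does. The search thus selects $c$ if $\pi\le W_m(c)$, and $b$ otherwise. Hence $J$ is invariant. For a run starting in $J$, Lemma 2.1(iii) gives (3.11).

Finally, as $a\uparrow1/c$, we have $W(c)\to0$, while $W(b)$ has a positive limit and $W(c/\beta)$ a negative one. This proves the last assertion. □

## 4. Numerical Examples

We evaluate (2.1) for several parameter choices; no simulations are involved.

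Both models in [4] have $g$ equal to a multiple of $\|\cdot\|_1$. The function $h$ is $C^2$ away from the origin for the $\ell_{1-2}$ regularizer, and everywhere for the logarithmic one. Theorem 3.1 therefore applies at their regular minimizers. The matrices in [4] have unit columns and aspect ratio $512/120$, so $L>4$; typically $L\approx9.4$. The values $\alpha\in[0.5,0.8]$ used there satisfy our hypotheses.

**Table 1.** Worst-case speed-up as $m\to0$. The first three rows are the choices of [4].

| $\bar\lambda$ | $\beta$ | $(b,c)$ | Condition on $\alpha$ | Speed-up |
|---|---|---|---|---|
| 50 | 0.6 | (0.840, 1.400) | $\alpha\le L/2$ | between 2.03 and 2.40 |
| 50 | 0.5 | (0.781, 1.563) | $\alpha\le L/2$ | between 2.05 and 2.57 |
| 50 | 0.2 | (0.4, 2) | $L/42<\alpha<L/2$ | exactly 2.31… |
| 16 | 0.02 | (0.32, 16) | $\alpha<L/16$ | exactly 5.28… |
| 50 | 0.01 | (0.5, 50) | $\alpha<L/50$ | exactly 6.53… |
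| 1000 | 0.0009 | (0.9, 1000) | $\alpha<L/1000$ | exactly 8.69… |

The third row follows from Theorem 3.4(b), and the last three from Theorem 3.4(a). For the first two rows, we have only the two-sided bound.

The factors of five to six reported in [4] are averages over whole runs on random instances. Table 1 shows that the parameters used there cannot guarantee such factors, while a much smaller $\beta$ can. By Theorem 3.2, no choice of the parameters guarantees more than $9.1822\ldots$
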